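# Feasible step durations of the linear inverted pendulum on a convex foot

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies how the shape of the support foot affects the set of durations in which the planar linear inverted pendulum can be steered between two given states. Along one axis, this set is known to consist of at most two intervals. We consider a fixed compact convex foot. Every closed subset of the real line made of positive numbers turns out to be the set of feasible durations, for a suitable foot and suitable states. Even a rectangle can give three intervals. The gaps, however, are shallow. We determine the exact worst-case enlargement of the foot that fills the gap between two feasible durations. If the foot is widened on each side by a fraction $\varepsilon$ of its width, the original feasible durations lie in at most $2+2/\sqrt\varepsilon$ intervals of durations feasible for the widened foot. The order $\varepsilon^{-1/2}$ is optimal, and two intervals suffice when $\varepsilon\ge 1/6$.

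## I. INTRODUCTION

During rehabilitation with a self-balanced exoskeleton, the patient sets the pace of each step. The controller must then find a duration close to the request for which balance can be kept. Brunet, Pétriaux, Di Meglio and Petit [1], [2] pose this task on the Linear Inverted Pendulum (LIP) model. A duration is *feasible* if the Center of Mass (CoM) can reach a prescribed final state at that time while the Center of Pressure (CoP) stays under the support foot.

Their method relies on the structure of the set of feasible durations. For one horizontal axis, they prove that it has at most two connected components [1, Theorem 1]. They assume a rectangular foot, so that the two axes decouple. On their gaits they observe a single interval, and they solve the problem by bisection.

Similar gaps are familiar in trajectory generation. They are the inoperative or blocked intervals of Kröger and Wahl [3] and of Berscheid and Kröger [4]. They also appear in the synchronization of double integrators [5] and in its discrete analogue [6]. These works treat each axis separately. A rounded or bevelled sole couples the axes, and the one-axis analysis no longer applies.

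We ask which sets of durations a convex foot can produce, and how much of this structure survives a small margin on the CoP constraint. To our knowledge, neither question has been studied.

The first answer is that the shape of the foot can produce anything (Theorem 1). For example, there are a convex foot and two states for which the step can be made exactly in a prime number of seconds. The two-interval description fails even for rectangles, to which it is extended in [1, Section V] and [2]. This does not affect the one-axis theorem of [1].

The second answer is that a margin restores a simple structure, uniformly over all feet and states. Theorem 2 gives the sharp bound on the depth of a gap. Theorem 3 shows that the worst-case number of gaps deeper than a small $\varepsilon$ is of order $\varepsilon^{-1/2}$, and that at most one gap is deeper than $1/6$.

Two tools are borrowed. Reachable sets are described by their support functions, which is classical [7] (see [8] for integrators). We also change the duration variable so that the boundary data become affine in it, as Khadiv et al. [9] do for the divergent component of motion.

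Section II presents the model. Section III turns feasibility into a moment problem and states the three theorems, which are proved in Sections IV, V and VI. Section VII derives a guarantee for bisection, and Section VIII gives examples with realistic dimensions.

## II. LIP MODEL AND FEASIBILITY

### A. The planar LIP model

The horizontal CoM position $c\in\mathbb R^2$ and the CoP $u$ satisfy

$$\ddot c=\omega^2(c-u),\qquad u(t)\in K. \tag{1}$$

The *foot* $K\subset\mathbb R^2$ is a fixed compact convex set with non-empty interior. Except in Section VIII, the time unit is chosen so that $\omega=1$. The state is $x=(c,v)$ with $v=\dot c$.

The model is invariant under invertible affine maps of the plane, with the linear part acting on $v$. So are the notions defined below.

### B. Feasibility and margins

**Definition.** Given $x^0=(c^0,v^0)$ and $x^f=(c^f,v^f)$, a duration $T>0$ is *feasible* if some measurable $u:[0,T]\to K$ steers (1) from $x^0$ to $x^f$. The set of feasible durations is $\mathcal T(K)$.

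For $\varepsilon\ge0$, the enlarged foot is

$$K_\varepsilon\triangleq K+\varepsilon(K-K).$$

Each supporting line of $K$ is moved outward by $\varepsilon$ times the width of $K$ in that direction. If $K=-K$, then $K_\varepsilon=(1+2\varepsilon)K$. The *deficit* of a duration is

$$e(T)\triangleq\min\{\varepsilon\ge0:\ T\in\mathcal T(K_\varepsilon)\}.$$

The minimum is attained by Lemma 1 below. The *depth* of a gap of $\mathcal T(K)$ is the supremum of the deficit over it.

### C. Problem statement

Let $N(\varepsilon)$ be the supremum, over all feet and all pairs of states, of the number of connected components of $\mathcal T(K_\varepsilon)$ that meet $\mathcal T(K)$. It is the least $N$ for which one can always find intervals with

$$\mathcal T(K)\subset I_1\cup\dots\cup I_N\subset\mathcal T(K_\varepsilon).$$

**Problem.** Describe all possible sets $\mathcal T(K)$, bound the depth of their gaps, and estimate $N(\varepsilon)$.

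## III. MOMENT ANALYSIS AND MAIN RESULTS

### A. Definitions

To a duration $T$ we associate

$$\theta\triangleq\coth\tfrac T2,\qquad \sigma\triangleq\coth\tfrac T4,\qquad \tau\triangleq1/\sigma .$$

Both $\theta$ and $\sigma$ decrease from $+\infty$ to $1$ as $T$ grows. They satisfy $2\theta=\sigma+\tau$ and $2\sqrt{\theta^2-1}=\sigma-\tau$. The states enter through two vectors, both affine in $\theta$:

$$S\triangleq\frac{c^0+c^f}2-\theta\,\frac{v^f-v^0}2,\qquad D\triangleq\theta\,\frac{c^f-c^0}2-\frac{v^0+v^f}2 .$$

For a duration $T_i$ we write $\theta_i,\sigma_i,\tau_i,S_i,D_i$.

Let $h(p)=\max_{u\in K}\langle p,u\rangle$ and $w(p)=h(p)+h(-p)$. Let $\|\cdot\|$ be the norm with unit ball $K-K$, whose dual norm is $w$. For $y\in[-1,1]$ and $p,q\in\mathbb R^2$, set

$$z_\theta(y)\triangleq\frac y{\sqrt{y^2+\theta^2-1}},\qquad H_\theta(p,q)\triangleq\frac12\int_{-1}^1h\big(p+z_\theta(y)q\big)\,dy .$$

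The function $z_\theta$ is odd and increasing, with $z_\theta(1)=1/\theta$ and $\int_0^1z_\theta\,dy=\tau$.

Finally, for $T_1<T<T_2$, write $\theta=\lambda_1\theta_1+\lambda_2\theta_2$ with $\lambda_1+\lambda_2=1$. For a function $F$ of $\theta$, define

$$\mathcal J[F]\triangleq\lambda_1F(\theta_1)+\lambda_2F(\theta_2)-F(\theta).$$

It vanishes for affine $F$ and is non-negative for convex $F$.

### B. Preliminary results

We view a control on $[0,T]$ as a function of $y=\sinh(t-T/2)/\sinh(T/2)\in[-1,1]$.

**Lemma 1.** *A control $u$ steers $x^0$ to $x^f$ in time $T$ if and only if its two moments satisfy*

$$\frac12\int_{-1}^1u\,dy=S,\qquad\frac12\int_{-1}^1z_\theta\,u\,dy=D. \tag{2}$$

*The pairs of moments of $K$-valued controls form a compact convex set with support function $H_\theta$. Hence $T$ is feasible if and only if*

$$\langle p,S\rangle+\langle q,D\rangle\le H_\theta(p,q)\quad\text{for all }p,q. \tag{3}$$

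*Proof.* Put $s=t-T/2$. Since $u=c-\ddot c$,

$$\int u\cosh s\,ds=\big[c\sinh s-v\cosh s\big],\qquad\int u\sinh s\,ds=\big[c\cosh s-v\sinh s\big].$$

Divide by $2\sinh(T/2)$ and use $\tanh s=z_\theta(y)$. This gives (2) for the state actually reached. The map $x^f\mapsto(S,D)$ is injective because $\theta\neq1$, so the first claim follows.

The $K$-valued controls form a weakly compact convex subset of $L^2$, so their moments form a compact convex set. Its support function is obtained by maximizing $\langle p+z_\theta q,u\rangle$ pointwise. ∎

**Lemma 2.**

*i) If $T$ is feasible, then $S\in K$ and $\|D\|\le\tau/2$.*

*ii) If $\varepsilon\ge 0$ and $\langle p,S\rangle+\langle q,D\rangle\le H_\theta(p,q)+\varepsilon\tau w(q)$ for all $p,q$, then $e(T)\le\varepsilon$.*

*Proof.* For i), $S$ is an average of points of $K$, and $H_\theta(0,q)=\tau w(q)/2$.

For ii), the support function of $K_\varepsilon$ is $h+\varepsilon w$. As $w$ is a norm, $w(p+zq)+w(p-zq)\ge2|z|w(q)$. Replacing $K$ by $K_\varepsilon$ therefore increases $H_\theta(p,q)$ by at least $\varepsilon\tau w(q)$, and (3) applies. ∎

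The next lemma compares different durations. The foot enters its estimate only through the norm.

**Lemma 3.** *Let $k$ be one of the two functions $k(\theta)=1$ and $k(\theta)=\theta$.*

*i) $H_\theta(p,k(\theta)q)$ is non-increasing in $\theta$, and $H_\theta(p,\kappa q)$ is non-decreasing in $\kappa\ge0$.*

*ii) If $T_1<T<T_2$ and $T_1,T_2$ are feasible, then*

$$e(T)\le\frac{\frac12\mathcal J[k\tau]+\|\mathcal J[kD]\|}{k\tau}. \tag{4}$$

*Proof.* Let $g(z)=\frac12[h(p+zq)+h(p-zq)]$. This function is even and convex. By subadditivity of $h$, it satisfies $0\le g'\le w(q)/2$ almost everywhere on $z>0$. Since $H_\theta(p,\kappa q)=\int_0^1g(\kappa z_\theta(y))\,dy$, monotonicity in $\kappa$ follows.

On $[0,1]$, the function $kz_\theta$ takes values in $[0,1]$. For $0<z<1$, the set where $kz_\theta\le z$ has measure

$$\Phi(\theta,z)=\min\Big\{1,\ z\sqrt{\tfrac{\theta^2-1}{k^2-z^2}}\Big\}.$$

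This is non-decreasing and concave in $\theta$. For $k=1$, this holds because $\sqrt{\theta^2-1}$ is. For $k=\theta$, the radicand equals $1-(1-z^2)/(\theta^2-z^2)$, which is increasing and concave.

By Fubini's theorem,

$$H_\theta(p,kq)=g(0)+\int_0^1g'(z)(1-\Phi)\,dz,\qquad k\tau=\int_0^1(1-\Phi)\,dz .$$

This completes i). Since $\mathcal J[1-\Phi(\cdot,z)]\ge0$ for every $z$, it also gives

$$\mathcal J[H_\theta(p,kq)]\le\tfrac12w(q)\,\mathcal J[k\tau].$$

Now apply (3) at $T_i$ to the pair $(p,k(\theta_i)q)$, and add the two inequalities with weights $\lambda_i$. As $\mathcal J[S]=0$,

$$\langle p,S\rangle+\langle kq,D\rangle\le H_\theta(p,kq)+w(q)\Big(\tfrac12\mathcal J[k\tau]+\|\mathcal J[kD]\|\Big).$$

Since $w(q)=w(kq)/k$, Lemma 2 ii) yields (4). ∎

### C. Main results

**Theorem 1 (Possible sets of durations).** *A set $E\subset(0,\infty)$ equals $\mathcal T(K)$ for some foot $K$ and some states $x^0,x^f$ if and only if $E$ is closed in $\mathbb R$ or $E=(0,\infty)$.*

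**Theorem 2 (Depth of a gap).** *For any foot and any states, if $T_1<T<T_2$ and $T_1,T_2$ are feasible, then*

$$e(T)\le\frac{(\sigma_1-\sigma)(\sigma-\sigma_2)}{2(\sigma_1\sigma_2-1)}\le\frac{(\sigma_1-\sigma_2)^2}{8(\sigma_1\sigma_2-1)}. \tag{5}$$

*For every $0<T_1<T_2$, there are a foot and states for which $T_1,T_2$ are feasible and the first inequality is an equality on all of $(T_1,T_2)$.*

**Theorem 3 (Number of intervals with a margin).** *For every $\varepsilon>0$,*

$$\frac{0.3}{\sqrt\varepsilon}\le N(\varepsilon)\le2+\frac2{\sqrt\varepsilon}.$$

*Moreover, $N(\varepsilon)=2$ for $\varepsilon\ge1/6$, and $N(\varepsilon)\ge3$ for $\varepsilon\le1/22$.*

Theorem 3 places no restriction on the range of durations. The proofs of the upper bounds in Theorems 2 and 3 do not use that $K$ is planar, so these bounds hold in every dimension.

## IV. PROOF OF THEOREM 1

Necessity follows from Section III. For sufficiency, we build a family of controls, one for each duration, whose values run along two parabolas. The foot is then spanned by the values used for the durations we wish to keep.

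### A. Necessity

Both sides of (3) are continuous in $\theta$, so $\mathcal T(K)$ is closed in $(0,\infty)$.

Suppose that it accumulates at $0$. By Lemma 2 i), $S$ and $D$ stay bounded along a sequence $\theta\to\infty$. They are therefore constant in $\theta$. By (3) and Lemma 3 i) with $k=1$, every duration larger than a feasible one is then feasible. Hence $\mathcal T(K)=(0,\infty)$. This case occurs for $x^0=x^f=(c,0)$ with $c\in K$.

### B. A family of two-arc controls

Fix $m>1$ and take

$$c^0=(0,-1),\quad v^0=(1,0),\qquad c^f=(0,1),\quad v^f=(1,m). \tag{6}$$

For $\alpha\ge1$, put $\beta=\alpha+m$ and

$$a(\alpha)\triangleq\Big(\alpha,\ -\frac{1+\alpha^2}2\Big),\qquad b(\alpha)\triangleq\Big(-\beta,\ \frac{1+\beta^2}2-m\beta\Big).$$

For $\alpha>1$, let $u_\alpha$ equal $a(\alpha)$ for a time $2\operatorname{arcoth}\alpha$, and then $b(\alpha)$ for a time $2\operatorname{arcoth}\beta$. Its total duration $T(\alpha)$ defines a decreasing homeomorphism from $(1,\infty)$ onto $(0,\infty)$.

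**Lemma 4.** *The control $u_\alpha$ steers $x^0$ to $x^f$. No control with values in the open strip*

$$\Sigma_\alpha\triangleq\Big\{u:\ -\frac{\beta^2-1}2<\langle\nu,u\rangle<\frac{\alpha^2-1}2\Big\},\qquad\nu\triangleq(\alpha,1),$$

*does so in time $T(\alpha)$.*

*Proof.* By (2), a constant input $u$ held for a time $2\operatorname{arcoth}\gamma$ steers $(c,v)$ to $(c',v')$ if and only if

$$v+v'=\gamma(c'-c),\qquad c+c'-2u=\gamma(v'-v).$$

Substitution shows that the first arc leads from $x^0$ to $c=(0,0)$, $v=(-1,\alpha)$. The second arc leads from this state to $x^f$.

Next, for every $\alpha'\ge1$,

$$\langle\nu,a(\alpha')\rangle=\frac{\alpha^2-1}2-\frac{(\alpha-\alpha')^2}2,\qquad\langle\nu,b(\alpha')\rangle=-\frac{\beta^2-1}2+\frac{(\alpha-\alpha')^2}2. \tag{7}$$

In particular, $a(\alpha)$ and $b(\alpha)$ lie on the two boundary lines of $\Sigma_\alpha$.

Suppose that a $\Sigma_\alpha$-valued control $u$ makes the transfer in time $T(\alpha)$. It has the same moments as $u_\alpha$. With $z^*$ the value of $z_\theta$ at the switch of $u_\alpha$, this gives

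$$\int_{-1}^1(z^*-z_\theta)\,\langle\nu,u_\alpha-u\rangle\,dy=0 .$$

Both factors are positive before the switch and negative after it, a contradiction. ∎

### C. Construction of the foot

Let $E\subset(0,\infty)$ be closed in $\mathbb R$. The duration $T(m)=2\operatorname{arcoth}m+2\operatorname{arcoth}2m$ tends to $0$ as $m\to\infty$. We can thus choose $m>1$ with $E\subset[T(m),\infty)$. Then

$$X\triangleq\{1\}\cup\{\alpha>1:\ T(\alpha)\in E\}$$

is a compact subset of $[1,m]$. Define

$$K\triangleq\operatorname{conv}\big(\{0\}\cup a(X)\cup b(X)\big).$$

This set is compact. It has non-empty interior because $\det(a(1),b(1))=-m-m^2/2\ne0$.

If $T(\alpha)\in E$, then $u_\alpha$ takes values in $K$, so $T(\alpha)$ is feasible.

If $T(\alpha)\notin E$, every $\alpha'\in X$ satisfies

$$0<(\alpha-\alpha')^2<\alpha^2+m^2<\alpha^2+\beta^2-2 .$$

By (7), $a(\alpha')$ and $b(\alpha')$ lie in $\Sigma_\alpha$. So does the origin. Hence $K\subset\Sigma_\alpha$, and $T(\alpha)$ is infeasible by Lemma 4. Therefore $\mathcal T(K)=E$. ∎

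## V. PROOF OF THEOREM 2

### A. Upper bound

Take $k=1$ in (4). Since $D$ is affine in $\theta$, we get $e(T)\le\mathcal J[\tau]/(2\tau)$.

For fixed $T_1,T_2$, the quantity $\lambda_1\tau_1+\lambda_2\tau_2$ is affine in $\theta=(\tau+1/\tau)/2$. Hence $\tau\mathcal J[\tau]$ is a polynomial of degree at most two in $\tau$, whose constant coefficient exceeds its $\tau^2$ coefficient by $1$. It vanishes at $\tau_1$ and $\tau_2$. These properties force

$$\tau\,\mathcal J[\tau]=\frac{(\tau-\tau_1)(\tau_2-\tau)}{1-\tau_1\tau_2}.$$

Substituting $\tau=1/\sigma$ gives the first inequality in (5). Maximizing over $\sigma$ gives the second.

### B. Extremal feet

Take the states (6) with $m=0$, and a foot with $K=-K$. Then $S=0$ and $\sigma D=-a(\sigma)$. We claim that

$$T\in\mathcal T(K)\iff a(\sigma)\in K. \tag{8}$$

Necessity is Lemma 2 i), since $K-K=2K$. For sufficiency, the control $u=\operatorname{sign}(y)\,\sigma D$ satisfies (2).

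For $\alpha>\beta>1$, consider the linear form

$$\Lambda_{\alpha\beta}(u)\triangleq\frac{(\alpha+\beta)u_1+2u_2}{\alpha\beta-1},\qquad\text{for which}\qquad\Lambda_{\alpha\beta}(a(\sigma))=1+\frac{(\alpha-\sigma)(\sigma-\beta)}{\alpha\beta-1}. \tag{9}$$

**Lemma 5.** *Let $n\ge1$, and let $T_0<\dots<T_n$ satisfy*

$$(\sigma_0-\sigma_{n-1})(\sigma_0-\sigma_n)\le2(\sigma_{n-1}\sigma_n-1). \tag{10}$$

*There is a foot for which, with the states above, every $T_i$ is feasible and the first inequality in (5) is an equality on each $(T_{i-1},T_i)$. For $n\ge2$, it can be taken to be a centrally symmetric $2n$-gon.*

*Proof.* Let $\Lambda_i=\Lambda_{\sigma_{i-1}\sigma_i}$ and $P=\{u:|\Lambda_i(u)|\le1,\ 1\le i\le n\}$. By (9), $a(\sigma_j)\in P$ means that, for all $i$,

$$0\le(\sigma_j-\sigma_{i-1})(\sigma_j-\sigma_i)\le2(\sigma_{i-1}\sigma_i-1).$$

The left inequality holds because the $\sigma_j$ are ordered. For $j<i$, the right one follows from (10). For $j\ge i$, the product is at most $(\sigma_{i-1}-1)(\sigma_i-1)\le\sigma_{i-1}\sigma_i-1$.

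The forms $\Lambda_i$ are pairwise independent, and each line $\Lambda_i=\pm1$ contains two points of $P$. For $n\ge2$, $P$ is thus a $2n$-gon, and we take $K=P$. For $n=1$, we intersect the strip $P$ with a large centered disc.

Every $T_i$ is feasible by (8). Applying (8) to $K_\varepsilon=(1+2\varepsilon)K$ gives $1+2e(T)\ge\Lambda_i(a(\sigma))$. By (9), this matches the upper bound on $(T_{i-1},T_i)$. ∎

Condition (10) always holds for $n=1$. This completes the proof of Theorem 2. ∎

Lemma 5 also shows that a $2n$-gon can give at least $n+1$ components. By affine invariance, every rectangle gives three components for some states.

## VI. PROOF OF THEOREM 3

Theorem 2 alone allows a deep gap at every scale of short durations. To exclude this, we use the fact that a short feasible duration limits the depth of all gaps at much longer durations.

If $n+1$ components of $\mathcal T(K_\varepsilon)$ meet $\mathcal T(K)$, there are feasible durations $T_0<\dots<T_n$ such that each $(T_{i-1},T_i)$ contains a duration of deficit greater than $\varepsilon$. The converse also holds. We must therefore bound $n$.

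### A. Two further bounds on the deficit

Let $\ell\triangleq\|c^f-c^0\|$ and $\varphi\triangleq\arccos\tau\in(0,\pi/2)$.

**Lemma 6.** *If $T_1<T<T_2$ and $T_1,T_2$ are feasible, then*

$$e(T)\le\tfrac58(\varphi_1-\varphi_2)^2+\tfrac14\ell\,(\theta_1-\theta_2)^2 .$$

*Proof.* Take $k=\theta$ in (4). We have $\theta\tau=(1+\tau^2)/2\ge1/2$ and $\mathcal J[\theta D]=\frac12\mathcal J[\theta^2](c^f-c^0)$. Hence

$$e(T)\le\tfrac12\mathcal J[\tau^2]+\ell\,\mathcal J[\theta^2].$$

Here $\mathcal J[\theta^2]=(\theta_1-\theta)(\theta-\theta_2)\le(\theta_1-\theta_2)^2/4$.

As in Section V-A, $\tau\mathcal J[\tau^2]$ is a cubic in $\tau$. Its leading coefficient is $-1$, its $\tau^2$ and constant coefficients are equal, and it vanishes at $\tau_1,\tau_2$. Therefore

$$\mathcal J[\tau^2]=\frac{(\tau-\tau_1)(\tau_2-\tau)}\tau\Big(\tau+\frac{\tau_1+\tau_2}{1-\tau_1\tau_2}\Big).$$

The first factor is at most $(\sqrt{\tau_2}-\sqrt{\tau_1})^2\le(\tau_2-\tau_1)^2/(\tau_1+\tau_2)$. Its product with $\tau$ is at most $(\tau_2-\tau_1)^2/4$. So

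$$\mathcal J[\tau^2]\le\frac54\,\frac{(\tau_2-\tau_1)^2}{1-\tau_1\tau_2}.$$

With $\mu=(\varphi_1+\varphi_2)/2$ and $\delta=(\varphi_1-\varphi_2)/2$,

$$\frac{(\tau_2-\tau_1)^2}{1-\tau_1\tau_2}=\frac{4\sin^2\mu\,\sin^2\delta}{\sin^2\mu+\sin^2\delta}\le(\varphi_1-\varphi_2)^2 .\qquad∎$$

**Lemma 7.** *If $T_0<T_1<T<T_2$ and $T_0,T_1,T_2$ are feasible, then*

$$e(T)\le\frac{\theta(\theta_1-\theta)}{\theta_1(\theta_0-\theta_1)}.$$

*Proof.* Put $\kappa=\theta_1/\theta>1$ and $A=(\theta_1-\theta)/(\theta_0-\theta_1)$. For $i=0,1$, (3) and Lemma 3 i) give

$$\langle p,S_i\rangle+\langle q,\kappa D_i\rangle\le H_{\theta_i}(p,\kappa q)\le H_{\theta_i}(p,\theta_iq/\theta)\le H_\theta(p,q).$$

By Lemma 1, there is a $K$-valued control $u_i$ on $[0,T]$ with moments $(S_i,\kappa D_i)$. Also $S\in K$, because $S$ lies between $S_1$ and $S_2$.

Since $\theta=\theta_1+A(\theta_1-\theta_0)$ and $S,D$ are affine, the control

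$$u=\frac1\kappa\big[u_1+A(u_1-u_0)\big]+\Big(1-\frac1\kappa\Big)S$$

has moments $(S,D)$. It takes values in $K_{A/\kappa}$. ∎

### B. Counting the gaps

Take $T_0<\dots<T_n$ as above and put $\rho_i=\sigma_i-1$. Let $j$ be the first index with $\rho_0\ge3\rho_j$, or $j=n+1$ if there is none.

*1) Intervals with $i<j$.* Since $\sigma_{i-1}\sigma_i-1\ge\rho_{i-1}\rho_i$, (5) gives

$$\sqrt\varepsilon<\frac{\rho_{i-1}-\rho_i}{\sqrt{8\rho_{i-1}\rho_i}}=\frac1{\sqrt2}\sinh\Big(\frac12\log\frac{\rho_{i-1}}{\rho_i}\Big).$$

The function $\sinh$ is superadditive on $[0,\infty)$, and $\rho_0<3\rho_{j-1}$. Summing over $i$,

$$(j-1)\sqrt\varepsilon\le\tfrac1{\sqrt2}\sinh\big(\tfrac12\log3\big)=\tfrac1{\sqrt6}.$$

This settles the case $j=n+1$. We now assume $j\le n$.

*2) Intervals with $i>j$.* Lemma 2 i) gives $\|D_0-D_j\|\le(\tau_0+\tau_j)/2$. Thus

$$\ell\le\frac{\tau_0+\tau_j}{\theta_0-\theta_j}=\frac2{\rho_0-\rho_j}\cdot\frac{\sigma_0+\sigma_j}{\sigma_0\sigma_j-1}\le\frac2{\rho_0-\rho_j}\Big(\frac1{\rho_j}+\frac1{\rho_0}\Big)\le\frac4{3\rho_j^2}.$$

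Moreover, $\theta_j-1=\rho_j^2/(2\sigma_j)\le\rho_j/2$, so $\sqrt\ell\,(\theta_j-1)\le1/\sqrt3$. By Lemma 6,

$$\sqrt\varepsilon<\sqrt{\tfrac58}\,(\varphi_{i-1}-\varphi_i)+\tfrac12\sqrt\ell\,(\theta_{i-1}-\theta_i).$$

The sum over $i>j$ telescopes, and

$$(n-j)\sqrt\varepsilon\le\frac\pi2\sqrt{\frac58}+\frac1{2\sqrt3}.$$

Adding the two estimates gives $(n-1)\sqrt\varepsilon\le0.409+1.242+0.289<2$. Hence $n+1\le2+2/\sqrt\varepsilon$.

### C. Two intervals for $\varepsilon\ge1/6$

Let $T_0<T_1<T_2$ be feasible, and suppose that the deficit exceeds $1/6$ somewhere in $(T_0,T_1)$. We show that it stays below $1/6$ on $(T_1,T_2)$.

By (5), the convex quadratic $Q(s)=3(s-\sigma_1)^2-4(s\sigma_1-1)$ is positive at $\sigma_0>\sigma_1$. It is negative at $\sigma_1$, and $Q(3\sigma_1-\tau_1)=3\tau_1^2-4<0$. So $\sigma_0>3\sigma_1-\tau_1$, and

$$\theta_0-\theta_1\ge\tfrac12(\sigma_0-\sigma_1-\tau_1)\ge\sigma_1-\tau_1=2\sqrt{\theta_1^2-1}.$$

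For $T\in(T_1,T_2)$, Lemma 7 now gives

$$e(T)\le\frac{\theta(\theta_1-\theta)}{2\theta_1\sqrt{\theta_1^2-1}}.$$

If $\theta_1\ge2$, we use $\theta(\theta_1-\theta)\le\theta_1^2/4$ and obtain $e(T)\le1/(4\sqrt3)<1/6$.

If $\theta_1<2$, put $d=\theta_1-1$. Since $\theta>1>\theta_1/2$, we have $\theta(\theta_1-\theta)\le d$. Then

$$e(T)^2\le\frac d{4(1+d)^2(2+d)}<\frac1{36},$$

because $(1+d)^2(2+d)-9d=d^3+(2d-1)^2+1>0$.

Hence $N(\varepsilon)\le2$ for $\varepsilon\ge1/6$.

### D. Lower bounds

Take $\sigma_i=Mr^{n-i}$ with $r>1$. If $(r^n-r)(r^n-1)<2r$, then (10) holds for large $M$. Lemma 5 then provides $n$ gaps, each deeper than $(r-1)^2/(8r)$.

- For $n=1$, any $r$ is allowed. Thus $N(\varepsilon)\ge2$ for every $\varepsilon$.
- For $n=2$, the condition reads $(r-1)^2(r+1)<2$ and holds at $r=11/6$. Both depths exceed $25/528>1/22$.
- For any $n$, the condition holds when $r^n=1+\sqrt2$. The depths exceed $(\log r)^2/8>0.09/n^2$. Thus $N(\varepsilon)\ge n+1$ whenever $n\le0.3/\sqrt\varepsilon$.

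This completes the proof of Theorem 3. ∎

## VII. NUMERICAL METHOD

The replanning method of [1] starts from a feasible guess $T^0$ and a request $T^t$. By Theorem 1, its bisection may stop at any of arbitrarily many gaps. Theorem 2 provides a remedy.

Take $T^0\in\mathcal T(K)$, and run the bisection with the test $T\in\mathcal T(K_\varepsilon)$, assumed exact. In practice, $K_\varepsilon$ is the region available to the CoP and $K$ is a reduced region. If $T^t$ passes the test, it is returned. Otherwise, the segment between $T^0$ and $T^t$ is halved $n$ times, keeping one accepted and one rejected end. The accepted end is returned. Call the output $\hat T$.

**Proposition 1.** *Let $1<R\le2$ and $\varepsilon\ge(R-1)^2/(8R)$. Then $\hat T\in\mathcal T(K_\varepsilon)$, and every $T'\in\mathcal T(K)\cap[T^0/R,\ RT^0]$ satisfies*

$$|\hat T-T^t|\le|T'-T^t|+2^{-n}|T^0-T^t| .$$

*Proof.* Let $T_1<T_2\le RT_1$ and $\delta=(T_2-T_1)/4$. The last member of (5) equals

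$$\frac{\sinh^2\delta}{8\sinh(T_1/4)\sinh(T_2/4)\cosh\delta}.$$

We have $T_1/4\ge\delta/(R-1)$ and $T_2/4\ge R\delta/(R-1)$. Since $\sinh\lambda\delta\ge\lambda\sinh\delta$ for $\lambda\ge1$, this expression is at most $(R-1)^2/(8R)$. Hence the whole segment between $T^0$ and $T'$ passes the test.

If $T^t$ passes, there is nothing more to prove. Otherwise, suppose $T^0<T^t$, the other case being symmetric. The rejected end exceeds $T^0$ and avoids that segment, so it lies in $(T',T^t]$. The output is within $2^{-n}|T^0-T^t|$ of it. ∎

For every convex foot, a margin of $1/16$ thus covers all competing durations within a factor $2$ of the guess. A margin of $1/48$ covers a factor $1.5$.

## VIII. EXAMPLES

We take $\omega=3\ \mathrm s^{-1}$, so that $T=\frac23\log\frac{\sigma+1}{\sigma-1}$ seconds. Both examples are linear images of the configuration of Section V-B. Their states are chosen for illustration and do not come from recorded gaits.

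### A. A rectangular foot with three intervals

Let $K$ be the centered rectangle of size $24\times11.4$ cm. Take $c^f=-c^0=(4.8,\,0.6)$ cm, with initial and final velocity $(36,\,8.1)$ cm/s. Criterion (8) becomes

$$\Big|1+\frac{(3-\sigma)(\sigma-2)}5\Big|\le1,\qquad\Big|1+\frac{(5-\sigma)(\sigma-4)}{19}\Big|\le1 .$$

The solutions are $\sigma\in(1,2]\cup[3,4]\cup[5,\frac{5+\sqrt{41}}2]$. In seconds,

$$\mathcal T(K)\approx[0.236,\,0.270]\cup[0.341,\,0.462]\cup[0.732,\,\infty).$$

From $T^0=0.4$ s with request $T^t=0.2$ s, bisection without margin converges to $0.341$ s, although the optimum is $0.236$ s. The responsible gap closes when each long side is moved outward by $0.75$ mm.

### B. A bevelled foot with a Cantor set

Let $X\subset[2,4]$ be any closed set containing $2$ and $4$, and let $K=\operatorname{conv}(\pm a(X))$. If $(\beta,\alpha)$ is a component of $[2,4]\setminus X$, then (9) gives $-\frac13\le\Lambda_{\alpha\beta}\le1$ on $a(X)$. So $\Lambda_{\alpha\beta}\le1$ on $K$, while $\Lambda_{\alpha\beta}(a(\sigma))>1$ for $\beta<\sigma<\alpha$. By (8), the feasible values of $\sigma$ in $[2,4]$ are exactly those of $X$.

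Now map $(1,0)$ to $(9,11)$ cm and $(0,1)$ to $(3,6)$ cm. Then $c^f=-c^0=(3,6)$ cm, and both velocities equal $(27,33)$ cm/s. The foot is a $21\times14$ cm rectangle with convex toe and heel caps at most $1.5$ cm deep. Reshaping these caps alone produces, between $0.341$ s and $0.732$ s, any closed set of feasible durations containing both endpoints, for instance a Cantor set.

## IX. CONCLUSION

For the planar LIP on a fixed convex foot, the set of feasible durations can be any closed subset of the real line contained in $(0,\infty)$. Its gaps obey a sharp depth bound that does not depend on the foot. At most $1+2/\sqrt\varepsilon$ of them are deeper than $\varepsilon$, and at most one is deeper than $1/6$. In this sense, the two-interval description holds for every convex foot once a margin is allowed.

Two quantities remain undetermined. The margin at which two intervals start to suffice lies between $1/22$ and $1/6$. For a $2n$-gon without margin, the largest number of components is at least $n+1$, and we have no matching upper bound in general.
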